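# A Short Proof of Global Convergence of the Modified Multiplicative Update for Two-Term Error Functions Related to NMF

Claude

*Autonomous unpublished manuscript*

***Abstract*—Takahashi and Seki studied multiplicative updates for objective functions with two terms, each a constant times a power of a weighted sum of powers of the entries of a matrix product. They assumed that the first term is strictly increasing in every entry, that the second is nonincreasing and has lower degree of homogeneity, and that the outer exponents satisfy $d_1\ge 1\ge d_2$. Their theorem says that if the update is truncated below at a positive constant, then the iterates have a limit point and every limit point is stationary for the correspondingly truncated problem. We give a short, self-contained proof under the same assumptions. We first show that the two exponents in the update, originally defined by four convexity cases, are a maximum and a minimum of three numbers. Descent then follows from one chain of three inequalities, and boundedness from an entrywise comparison of the derivatives of the two terms.**

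## I. Introduction

Given a nonnegative $m\times n$ matrix, nonnegative matrix factorization (NMF) [1] looks for an approximation of the form $\boldsymbol{WH}$, where $\boldsymbol W\in\mathbb R^{m\times r}$ and $\boldsymbol H\in\mathbb R^{r\times n}$ are nonnegative. The approximation error is often minimized by multiplicative updates. These go back to Lee and Seung [1], [2], and Yang and Oja [3] showed how to derive them systematically for many error functions.

A multiplicative update may be undefined when some entries vanish, and a decreasing error does not imply that the iterates approach a stationary point. A common remedy is to truncate every entry below at a constant $\epsilon>0$ [4], [5]. Takahashi and Seki [6] analyzed this modification for the objective function

$$
D(\boldsymbol W,\boldsymbol H)=a_1S_1^{d_1}+a_2S_2^{d_2},\qquad S_t=\sum_{ij}b_{tij}(\boldsymbol{WH})_{ij}^{c_t},\tag{1}
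$$

where $a_t,c_t,d_t$ are nonzero real numbers and $b_{tij}\ge0$. Up to additive constants, this class contains the squared Euclidean distance and the non-logarithmic $\alpha$- and $\beta$-divergences.

Their main theorem, Theorem 2 below, gives global convergence in the sense of Zangwill under four conditions on the constants. Their proof sketch builds an auxiliary function in four cases and compares the resulting exponents through eight further statements. It then refers to [5] for strict descent, uses a lemma of [7] for boundedness, and concludes by Zangwill's theorem [8].

Later work has developed general frameworks. Takahashi et al. [9] gave a sufficient condition for global convergence of a general modified update and verified it for many rules. Zhao and Tan [10] treated a wide class of divergences through strictly convex auxiliary functions, with an added $\ell_1$ penalty that makes the sublevel sets compact. Hood and Schein [11] proved stationarity of limit points for certain losses that are sums over entries, using a convex–concave splitting and the block convergence theorem of [12]. Boundedness needs a separate argument in our setting, since the sublevel sets of (1) can be unbounded under the conditions of Theorem 2. An example is $D=y^{-2}-y^{-1}$ with $y=\boldsymbol{WH}$ and $m=n=1$.

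In this paper, we prove the theorem of [6], under its original four conditions, without using any external lemma or convergence theorem. The proof rests on three observations.

1. Each term of (1) is a multiple of a power of a power mean of arithmetic means. It therefore involves three exponents, $c_td_t$, $c_t$ and $1$, and the four cases of [6] merely select the largest or the smallest of them.
2. Replacing all three exponents by the selected one bounds the change in $D$ by a sum of integrals whose signs are evident. There is no need to split functions into convex and concave parts, or to study the convexity and minimizers of an auxiliary function.
3. Comparing the derivatives of the two terms before summing them shows that an update never raises an entry above a fixed constant.

Several ingredients are known. The upper bound that we obtain is, up to an additive constant, the auxiliary function of [3], [6]. The use of $(z^p-1)/p$ and its monotonicity in $p$ comes from [3] and also appears in [10]. The averaging weights for the matrix product are those of [2], and Lemma 3 is a form of the classical power mean inequality [13]. The idea of bounding an update by a sublinear power is from [7], and the closing limit argument is standard [4], [8]. Our contribution is the shorter route given by the three observations.

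## II. Main Result

We recall the update rule of [6]. For $x>0$ and $t=1,2$, let $f_t(x)=a_tx^{d_t}$, $g_t(x)=a_tx^{c_td_t}$ and $h_t(x)=a_td_tx^{c_t}$, and put

$$
\phi_t=\begin{cases}
c_td_t,& f_t\text{ convex, } g_t\text{ convex},\\
1,& f_t\text{ convex, } g_t\text{ concave},\\
c_t,& f_t\text{ concave, } h_t\text{ convex},\\
1,& f_t\text{ concave, } h_t\text{ concave}.
\end{cases}\tag{2}
$$

With $\boldsymbol Y=\boldsymbol{WH}$, define

$$
u_{ik}(\boldsymbol W,\boldsymbol H)=W_{ik}\left[-\frac{a_2c_2d_2\,S_2^{d_2-1}\sum_j b_{2ij}Y_{ij}^{c_2-1}H_{kj}}{a_1c_1d_1\,S_1^{d_1-1}\sum_j b_{1ij}Y_{ij}^{c_1-1}H_{kj}}\right]^{\frac1{\phi_1-\phi_2}},\tag{3}
$$

$$
v_{kj}(\boldsymbol W,\boldsymbol H)=H_{kj}\left[-\frac{a_2c_2d_2\,S_2^{d_2-1}\sum_i b_{2ij}Y_{ij}^{c_2-1}W_{ik}}{a_1c_1d_1\,S_1^{d_1-1}\sum_i b_{1ij}Y_{ij}^{c_1-1}W_{ik}}\right]^{\frac1{\phi_1-\phi_2}}.\tag{4}
$$

These formulas presuppose that some $b_{2ij}$ is positive, so that $S_2>0$. We assume this throughout and deal with the remaining trivial case in the remark below.

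*Theorem 1 (Takahashi and Seki [6]):* Assume that

$$a_1c_1d_1>0>a_2c_2d_2,\tag{5}$$

$$c_1d_1>c_2d_2,\tag{6}$$

$$b_{1ij}>0\quad\text{for all } i,j.\tag{7}$$

Then (3) and (4) define nonnegative continuous functions on the set of pairs of positive matrices.

The proof is in Section IV. For $\epsilon>0$, the modified update rule is

$$
W_{ik}^{(l+1)}=\max\{\epsilon,\,u_{ik}(\boldsymbol W^{(l)},\boldsymbol H^{(l)})\},\qquad
H_{kj}^{(l+1)}=\max\{\epsilon,\,v_{kj}(\boldsymbol W^{(l+1)},\boldsymbol H^{(l)})\}.\tag{8}
$$

Let $\mathcal F_\epsilon$ be the set of pairs $(\boldsymbol W,\boldsymbol H)$ whose entries are all at least $\epsilon$. Let $\mathcal S_\epsilon$ be the set of stationary points for the minimization of $D$ over $\mathcal F_\epsilon$. These are the points of $\mathcal F_\epsilon$ at which every entry $x$ of $\boldsymbol W$ and $\boldsymbol H$ satisfies

$$
\frac{\partial D}{\partial x}\ge0,\quad\text{with equality if } x>\epsilon.\tag{9}
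$$

*Theorem 2 (Takahashi and Seki [6]):* Assume (5)–(7) and

$$d_1\ge1\ge d_2.\tag{10}$$

Let $\epsilon>0$ and $(\boldsymbol W^{(0)},\boldsymbol H^{(0)})\in\mathcal F_\epsilon$ be arbitrary. Then the sequence defined by (8) has a convergent subsequence, and every convergent subsequence has its limit in $\mathcal S_\epsilon$.

The proof is in Section V.

*Remark:* Suppose that all $b_{2ij}$ vanish, and read the second term of (1) and the numerators of (3) and (4) as zero. Then all entries equal $\epsilon$ after one iteration and stay there. By (5) and (7), all partial derivatives of $D$ are positive, so this point satisfies (9).

## III. Gradient Form of the Multiplicative Update Rule

In this section, we express (3) through the gradient of $D$. Write

$$
e_t=c_td_t,\qquad \delta=e_1-e_2,\qquad \Delta=\phi_1-\phi_2,
$$

and, for positive $\boldsymbol W$ and $\boldsymbol H$, set

$$
G_{tij}=|a_te_t|\,S_t^{d_t-1}b_{tij}Y_{ij}^{c_t-1},\qquad P_{tik}=\sum_jG_{tij}H_{kj}.\tag{11}
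$$

Under (5), the chain rule and (3) give

$$
\frac{\partial D}{\partial W_{ik}}=P_{1ik}-P_{2ik},\qquad
u_{ik}=W_{ik}\left(\frac{P_{2ik}}{P_{1ik}}\right)^{1/\Delta}.\tag{12}
$$

Replacing $(\boldsymbol W,\boldsymbol H)$ by $(\boldsymbol H^{T},\boldsymbol W^{T})$ and transposing the arrays $(b_{tij})$ preserves $D$ and all the assumptions, and exchanges (3) with (4). Hence every statement proved below for the update of $\boldsymbol W$ also holds for the update of $\boldsymbol H$.

## IV. Proof of Theorem 1

*Lemma 1:* Under (5),

$$
\phi_1=\max\{1,c_1,e_1\},\qquad \phi_2=\min\{1,c_2,e_2\}.
$$

*Proof:* The second derivatives of $f_t$, $g_t$ and $h_t$ have the signs of $a_te_t(e_t-c_t)$, $a_te_t(e_t-1)$ and $a_te_t(c_t-1)$, respectively. Since $a_1e_1>0$, the first two lines of (2) say that $\phi_1=\max\{1,e_1\}$ when $e_1\ge c_1$. The last two say that $\phi_1=\max\{1,c_1\}$ when $e_1\le c_1$. Since $a_2e_2<0$, all comparisons are reversed for $t=2$. ∎

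In particular, $\phi_1$ and $\phi_2$ are nonzero, and (6) gives

$$\Delta\ge\delta>0.\tag{13}$$

The functions $P_{tik}$ are continuous, $P_{2ik}\ge0$, and $P_{1ik}>0$ by (7). Theorem 1 now follows from (12). ∎

## V. Proof of Theorem 2

Assume (5)–(7) and (10). For $(\boldsymbol W,\boldsymbol H)\in\mathcal F_\epsilon$, let $\boldsymbol W'$ be the updated matrix, so that $W'_{ik}=\max\{\epsilon,u_{ik}(\boldsymbol W,\boldsymbol H)\}$. The quantities $Y_{ij}$, $S_t$, $G_{tij}$ and $P_{tik}$ are evaluated at $(\boldsymbol W,\boldsymbol H)$. We begin with boundedness.

*Lemma 2:* There is a constant $B>0$ such that $W'_{ik}\le\max\{W_{ik},B\}$ for all $(\boldsymbol W,\boldsymbol H)\in\mathcal F_\epsilon$ and all $i,k$.

*Proof:* Since $S_t\ge b_{tij}Y_{ij}^{c_t}$, condition (10) gives

$$
G_{1ij}\ge|a_1e_1|\,b_{1ij}^{d_1}\,Y_{ij}^{e_1-1},\qquad
G_{2ij}\le|a_2e_2|\,b_{2ij}^{d_2}\,Y_{ij}^{e_2-1}.
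$$

The second inequality is meant for $b_{2ij}>0$; otherwise $G_{2ij}=0$. By (7), it follows that $G_{2ij}\le C\,Y_{ij}^{-\delta}G_{1ij}$, where $C>0$ depends only on the constants in (1). Put $B=C^{1/\delta}/\epsilon$. As $Y_{ij}\ge\epsilon W_{ik}$, we get

$$
G_{2ij}\le(B/W_{ik})^{\delta}\,G_{1ij}.
$$

Multiplying by $H_{kj}$ and summing over $j$ gives $P_{2ik}/P_{1ik}\le(B/W_{ik})^\delta$. By (13), $\theta=\delta/\Delta$ lies in $(0,1]$, so

$$
u_{ik}\le W_{ik}^{1-\theta}B^{\theta}\le\max\{W_{ik},B\}.
$$

Since also $\epsilon\le W_{ik}$, the lemma follows. ∎

We turn to descent. For $z>0$ and $p\ne0$, let

$$
L_p(z)=\frac{z^p-1}{p}=\int_1^z s^{p-1}\,ds.
$$

The integral shows, both for $z\ge1$ and for $z<1$, that

$$L_p(z)\le L_q(z)\quad\text{if } p\le q.\tag{14}$$

*Lemma 3:* Let $p,q\neq0$ and $z^p=\sum_\nu w_\nu z_\nu^p$, where $z,z_\nu>0$ and the weights $w_\nu\ge0$ sum to one. If $p\le q$, then $L_q(z)\le\sum_\nu w_\nu L_q(z_\nu)$. If $p\ge q$, the reverse inequality holds.

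*Proof:* For $p\le q$, (14) gives

$$
\sum_\nu w_\nu L_q(z_\nu)-L_q(z)=z^q\sum_\nu w_\nu L_q(z_\nu/z)\ \ge\ z^q\sum_\nu w_\nu L_p(z_\nu/z)=0.
$$

For $p\ge q$, the inequality in the middle is reversed. ∎

*Lemma 4:* If $(\boldsymbol W,\boldsymbol H)\in\mathcal F_\epsilon$ and $\boldsymbol W'\ne\boldsymbol W$, then $D(\boldsymbol W',\boldsymbol H)<D(\boldsymbol W,\boldsymbol H)$.

*Proof:* Let $S_t'$ be the value of $S_t$ at $(\boldsymbol W',\boldsymbol H)$, and consider the positive ratios

$$
\rho_{ik}=\frac{W'_{ik}}{W_{ik}},\qquad
\sigma_{ij}=\frac{(\boldsymbol W'\boldsymbol H)_{ij}}{Y_{ij}},\qquad
\lambda_t=\left(\frac{S_t'}{S_t}\right)^{1/c_t}.
$$

With the weights $\alpha_{tij}=b_{tij}Y_{ij}^{c_t}/S_t$ and $\beta_{ijk}=W_{ik}H_{kj}/Y_{ij}$, these ratios satisfy

$$
\lambda_t^{c_t}=\sum_{ij}\alpha_{tij}\sigma_{ij}^{c_t},\qquad
\sigma_{ij}=\sum_k\beta_{ijk}\rho_{ik},
$$

and the weights in each sum add up to one. By Lemma 1, each of $e_1$, $c_1$ and $1$ is at most $\phi_1$. Applying (14), and then Lemma 3 twice, we obtain for $t=1$

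$$
L_{e_t}(\lambda_t)\le L_{\phi_t}(\lambda_t)
\le\sum_{ij}\alpha_{tij}L_{\phi_t}(\sigma_{ij})
\le\sum_{ijk}\alpha_{tij}\beta_{ijk}L_{\phi_t}(\rho_{ik}).\tag{15}
$$

For $t=2$, each of $e_2$, $c_2$ and $1$ is at least $\phi_2$, so all three inequalities are reversed.

Multiply the $t$-th chain by $a_te_tS_t^{d_t}$, which is positive for $t=1$ and negative for $t=2$. The left end becomes $a_t(S_t')^{d_t}-a_tS_t^{d_t}$. At the right end, (11) gives $|a_te_t|S_t^{d_t}\sum_j\alpha_{tij}\beta_{ijk}=W_{ik}P_{tik}$. Adding the two results yields

$$
\begin{aligned}
D(\boldsymbol W',\boldsymbol H)-D(\boldsymbol W,\boldsymbol H)
&\le\sum_{ik}W_{ik}\bigl(P_{1ik}L_{\phi_1}(\rho_{ik})-P_{2ik}L_{\phi_2}(\rho_{ik})\bigr)\\
&=\sum_{ik}W_{ik}\int_1^{\rho_{ik}}s^{\phi_2-1}\bigl(P_{1ik}s^{\Delta}-P_{2ik}\bigr)\,ds.
\end{aligned}\tag{16}
$$

By (12), the integrand has the sign of $s-\tau_{ik}$, where $\tau_{ik}=u_{ik}/W_{ik}$. Moreover, $\rho_{ik}=\max\{\epsilon/W_{ik},\tau_{ik}\}$ lies between $1$ and $\tau_{ik}$, because $\epsilon/W_{ik}\le1$. Thus each integral runs from $1$ toward $\tau_{ik}$ without passing it, and is negative unless $\rho_{ik}=1$. Since some $\rho_{ik}$ differs from $1$, the sum is negative. ∎

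We now complete the proof. Write (8) as $\boldsymbol Z^{(l+1)}=A(\boldsymbol Z^{(l)})$, where $\boldsymbol Z=(\boldsymbol W,\boldsymbol H)$. The map $A:\mathcal F_\epsilon\to\mathcal F_\epsilon$ is continuous by Theorem 1. By Lemma 2 and its counterpart for $\boldsymbol H$, the sequence is bounded, so it has a convergent subsequence.

Let $\boldsymbol Z^{(l_\nu)}\to\boldsymbol Z^*=(\boldsymbol W^*,\boldsymbol H^*)\in\mathcal F_\epsilon$ be any convergent subsequence. By Lemma 4 and its counterpart for $\boldsymbol H$, the sequence $D(\boldsymbol Z^{(l)})$ is nonincreasing, so it converges to $D(\boldsymbol Z^*)$. Consequently,

$$
D(A(\boldsymbol Z^*))=\lim_{\nu\to\infty}D(\boldsymbol Z^{(l_\nu+1)})=D(\boldsymbol Z^*).
$$

By Lemma 4 again, neither of the two updates in (8) moves $\boldsymbol Z^*$. In particular, $W^*_{ik}=\max\{\epsilon,u_{ik}(\boldsymbol Z^*)\}$. This means that $u_{ik}(\boldsymbol Z^*)\le W_{ik}^*$, with equality if $W^*_{ik}>\epsilon$. By (12), this is exactly condition (9) for $W_{ik}$. The same holds for the entries of $\boldsymbol H^*$, and therefore $\boldsymbol Z^*\in\mathcal S_\epsilon$. ∎

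*Remark:* The boundedness proof in [6, Lemma 3] estimates two sums separately and then bounds their product from above by the sum of its diagonal terms. That step is not valid in general. The entrywise comparison in Lemma 2 produces no such product, and confirms the conclusion stated there.

## VI. Conclusion

We have given a self-contained proof of the theorem of Takahashi and Seki under their conditions (5)–(7) and (10). Once the exponents of the update are recognized as a maximum and a minimum, the single chain (15) covers all cases of the auxiliary function. Condition (10) enters only through the entrywise estimate in Lemma 2. As in [6], the result concerns limit points of the truncated rule; convergence of the whole sequence and the case $\epsilon=0$ are not treated here.
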